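# The Exact Order of a Fifth-Order Iterative Scheme on a Hammerstein Equation with Hölder Continuous Derivative and Fractional Brownian Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sharma, Parhi and Sunanda proved local convergence of a fifth-order scheme when the first derivative is only $q$-Hölder continuous. Their error bound has order $1+q$. We determine the true order on their motivating Hammerstein equation, with nonlinearity $\lambda|s|^qs$, $0<q<1$, and an added forcing term $f$. Order is understood as the best exponent in a one-step error bound. If $f$ is a fractional Brownian path with Hurst index $H$, then almost surely, at every solution, the order is exactly $\min\{5,\ \frac72+q+\frac1{2H}\}$ in the $C^1$ norm and exactly $4+q$ in the maximum norm. The first number is also a lower bound for the R-order in the maximum norm. It equals five precisely when $H\le 1/(3-2q)$. For a Baire-generic continuous $f$ with $f(0)=0$, both orders equal $(1+q)^2$ at every solution.

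***Keywords*:** iterative schemes, order of convergence, Hölder continuity condition, Hammerstein equation, local time, fractional Brownian motion

**MSC:** 65J15, 47H30, 60G22, 60J55

## 1. Introduction

Consider an equation $\mathcal Q(s)=0$, where $\mathcal Q$ is a Fréchet differentiable operator between Banach spaces. For smooth $\mathcal Q$, the following scheme converges locally with order five:

$$
\begin{aligned}
t_k&=s_k-\mathcal Q'(s_k)^{-1}\mathcal Q(s_k),\\
u_k&=t_k-\mathcal Q'(s_k)^{-1}(\mathcal Q'(s_k)-\mathcal Q'(t_k))(\mathcal Q'(s_k)+\mathcal Q'(t_k))^{-1}\mathcal Q(s_k),\\
s_{k+1}&=u_k-(\mathcal Q'(s_k)+\mathcal Q'(t_k))^{-1}(3\mathcal Q'(s_k)-\mathcal Q'(t_k))\mathcal Q'(s_k)^{-1}\mathcal Q(u_k).
\end{aligned}\tag{1}
$$

Its first two substeps form the trapezoidal Newton method of Weerakoon and Fernando [1]. Argyros and George [2] found a convergence ball for (1) when $\mathcal Q'$ is Lipschitz continuous (see also [3]). Sharma, Parhi and Sunanda [4] extended this to $q$-Hölder derivatives. Their motivation was an operator on $\mathcal X=C[0,1]$ of the form

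$$
\mathcal Q(s)(x)=s(x)-\int_0^1G(x,y)\varphi(s(y))\,dy-f(x),\qquad \varphi(z)=\lambda|z|^qz, \tag{2}
$$

where $G(x,y)=\min(x,y)-xy$, $\lambda\ne0$ and $0<q<1$. The example in [4] has $\lambda=3$, $q=\frac14$ and $f=0$. We read its power $s^{5/4}$ as an odd function.

The error estimate in [4] has order $1+q$, which Newton's method already achieves [5]. This raises a question: *on the equation for which the Hölder analysis was designed, how much of the fifth order survives?*

Call a solution $s^*$ *regular* if $\mathcal Q'(s^*)$ is invertible, and write one step of (1) as $s^*+e\mapsto s^*+\Psi(e)$. Let $\|\cdot\|$ be the maximum norm, and put

$$
E=\{e\in C^1[0,1]:e(0)=e(1)=0\},\qquad \|e\|_E=\|e'\|\ge\|e\|.
$$

However rough $f$ is, the errors $s_k-s^*$ lie in $E$ for $k\geq1$. We define the orders

$$
p_{\mathcal X}=\sup\{p:\|\Psi(e)\|=O(\|e\|^p)\text{ as }e\to0\text{ in }\mathcal X\},
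$$
$$
p_E=\sup\{p:\|\Psi(e)\|_E=O(\|e\|_E^p)\text{ as }e\to0\text{ in }E\}.
$$

Theorem 1 states that if $f$ is a fractional Brownian path with Hurst index $H\in(0,1)$, then almost surely every solution is regular and

$$
p_{\mathcal X}=4+q,\qquad p_E=\min\Big\{5,\ \frac72+q+\frac1{2H}\Big\}. \tag{3}
$$

Thus a rougher forcing gives a higher order $p_E$, until five is reached. Theorem 2 states that both orders equal $(1+q)^2$ for a Baire-generic $f$ with $f(0)=0$. For the nonlinearity of [4], $p_E$ is $19/4$ under Brownian forcing and $25/16$ under generic forcing.

Fractional orders caused by limited smoothness are known for Newton's method [5] and for scalar interpolation methods [6]. Ulbrich [7] derived rates for semismooth Newton methods from the measure of the set where the solution is close to a singularity of the nonlinearity. Our Lemma 2 is in that spirit. The idea that integration along a rough path smooths a nonlinearity comes from regularization by noise [8-10], and Lemma 3 uses an elementary form of it.

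These ideas give lower bounds for the order. The main work here is the matching upper bound. We show that the last substep of (1) cannot cancel the fluctuations of the trapezoidal error, and we obtain the size of these fluctuations from a central limit theorem of Nualart and Xu [11]. We know of no earlier determination of the exact order of a Newton-type scheme in terms of the roughness of the data.

Section 2 contains the analysis, Section 3 evaluates the results on examples, and Section 4 concludes.

## 2. Local convergence analysis

All functions are real. Positive constants $c_0,C$ may change from line to line. They may depend on $s^*$ and on other fixed data, but not on small parameters.

Let $K$ be the integral operator with kernel $G$. For a regular solution $s^*$, put $\Gamma=\mathcal Q'(s^*)^{-1}K$. For $g\in L^1$, the function $\Gamma g$ is the solution in $E\cap W^{2,1}$ of

$$
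-(\Gamma g)''-\varphi'(s^*)\Gamma g=g. \tag{4}
$$

In particular, $\Gamma$ is injective. Set $[g]=\sup_{a,b}|\int_a^bg|\le\|g\|_{L^1}$. Rolle's theorem gives $\|Kg\|_E\le[g]$. Since $\Gamma g=Kg+K(\varphi'(s^*)\Gamma g)$, we get

$$
\|\Gamma g\|_E\le C[g]. \tag{5}
$$

For $e\in\mathcal X$ we define operators from $\mathcal X$ to $E$, normed accordingly, by

$$
A_ew=\Gamma\big((\varphi'(s^*+e)-\varphi'(s^*))w\big),\qquad \bar A_e=\int_0^1A_{\theta e}\,d\theta .
$$

The error of the trapezoidal rule is

$$
R(z,c)=\varphi(z+c)-\varphi(z)-\tfrac c2\big(\varphi'(z)+\varphi'(z+c)\big).
$$

Let $|c|\le\varepsilon$ and $z\neq0$. Hölder continuity of $\varphi'$ for $|z|\le2\varepsilon$, and Taylor's formula for $|z|>2\varepsilon$, give

$$
|\varphi'(z+c)-\varphi'(z)-\varphi''(z)c|\le C\varepsilon|z|^{q-1}\min\{1,\varepsilon/|z|\}, \tag{6}
$$
$$
|R(z,c)|\le C\varepsilon^3(\varepsilon+|z|)^{q-2}. \tag{7}
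$$

The right sides have integrals $C\varepsilon^{1+q}$ and $C\varepsilon^{2+q}$ over $z\in\mathbb R$.

**Lemma 1** Let $s^*$ be regular and let $\|e\|$ be small. Denote the first two substeps from $s^*+e$ by $s^*+\tau$ and $s^*+v$, and put $P=\frac12(A_e+A_\tau)$. Then

$$
(I-A_e)\tau=(\bar A_e-A_e)e,\qquad (I-P)v=\Gamma R(s^*,e)-\tfrac12A_\tau e. \tag{8}
$$

With $\alpha=\|A_e\|$, $\beta=\|A_\tau\|$ and $\nu=\|\bar A_v\|$, we have

$$
\big\|\Psi(e)-(\bar A_v-A_\tau+\tfrac12A_e^2)v\big\|_E\le C(\alpha+\beta+\nu)(\alpha^2+\beta)\|v\|. \tag{9}
$$

In particular,

$$
\|\Psi(e)\|_E\le C\|e\|^{(1+q)^2}. \tag{10}
$$

The constants depend only on $\lambda$, $q$ and a bound for $\Gamma:L^1\to E$.

**Proof.** We have $\|A_e\|\le C\|e\|^q$ and

$$
\mathcal Q'(s^*)^{-1}\mathcal Q'(s^*+e)=I-A_e,\qquad \mathcal Q'(s^*)^{-1}\mathcal Q(s^*+e)=(I-\bar A_e)e.
$$

So the step is well defined for small $e$. The second substep can be written as $u_k=s_k-2(\mathcal Q'(s_k)+\mathcal Q'(t_k))^{-1}\mathcal Q(s_k)$, and (8) follows.

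The weight in the third substep is $4(\mathcal Q'(s_k)+\mathcal Q'(t_k))^{-1}-\mathcal Q'(s_k)^{-1}$. Hence $\Psi(e)=v-M(I-\bar A_v)v$, where

$$
M=2(I-P)^{-1}-(I-A_e)^{-1}=I+A_\tau+2P^2(I-P)^{-1}-A_e^2(I-A_e)^{-1}.
$$

Thus $M-I=A_\tau-\frac12A_e^2+O(\alpha^3+\alpha\beta+\beta^2)$, which gives (9).

By (8), $\|\tau\|+\|v\|\le C\|e\|^{1+q}$. Therefore $\alpha^2+\beta+\nu\le C\|e\|^{q+q^2}$, and (10) follows. ∎

We next use two conditions on the solution.

**(A)** The solution $s^*$ is regular and Hölder continuous with some exponent $\kappa\in(0,1]$. It has a bounded continuous local time $L$ on $[0,1]\times\mathbb R$, that is,
$$
\int_0^xg(s^*(y))\,dy=\int_{\mathbb R}g(z)L(x,z)\,dz\quad\text{for all Borel }g\ge0 .
$$

**(A$_\gamma$)** Condition (A) holds, and $|L(x,z)-L(x,0)|\le C|z|^\gamma$ for all $x,z$.

Condition (A) implies

$$
\operatorname{meas}\{|s^*|\le\rho\}\le C\rho,\qquad \int_{\{|s^*|\le\rho\}}|s^*|^{q-1}\le C\rho^q. \tag{11}
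$$

So $\varphi''(s^*)\in L^1$, and for $h\in\mathcal X$ we may define

$$
D_hw=\Gamma(\varphi''(s^*)hw),\qquad g_h=D_hh .
$$

An *$h$-family* is a family $e_\varepsilon\in\mathcal X$, $\varepsilon\downarrow0$, such that $\|e_\varepsilon\|\le C\varepsilon$ and $e_\varepsilon=\varepsilon h$ on $\{|s^*|\ge2\varepsilon\}$. The main example is $e_\varepsilon=\varepsilon h$.

**Lemma 2** Assume (A). For small $e\in\mathcal X$,

$$
\|R(s^*,e)\|_{L^1}\le C\|e\|^{2+q},\quad \|v-\Gamma R(s^*,e)\|_E\le C\|e\|^3,\quad \|\Psi(e)\|_E\le C\|e\|^2\|v\|. \tag{12}
$$

Along an $h$-family, $A_\tau=-\frac12\varepsilon^2D_{g_h}+O(\varepsilon^{2+q})$ and

$$
\Psi(e_\varepsilon)=\tfrac12\varepsilon^2\,\Gamma\big(\varphi''(s^*)(g_hv+hD_hv)\big)+O(\varepsilon^{2+q}\|v\|)\quad\text{in }E. \tag{13}
$$

**Proof.** Integrating (6) and (7) against the bounded local time gives $\|A_e-D_e\|\le C\|e\|^{1+q}$ and the first bound in (12). Hence $\alpha\le C\|e\|$. By (8),

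$$
\|\tau\|+\beta\le C\|e\|^2,\qquad \|v\|+\nu\le C\|e\|^{2+q}.
$$

Now (8) and (9) give the rest of (12).

For an $h$-family, (11) gives $D_{e_\varepsilon}=\varepsilon D_h+O(\varepsilon^{1+q})$ and $D_{e_\varepsilon}e_\varepsilon=\varepsilon^2g_h+O(\varepsilon^{2+q})$. Consequently,

$$
A_{e_\varepsilon}=\varepsilon D_h+O(\varepsilon^{1+q}),\qquad \tau=-\tfrac12\varepsilon^2g_h+O(\varepsilon^{2+q}).
$$

This gives the formula for $A_\tau$. Substitution in (9) gives (13). ∎

**Lemma 3** Assume (A$_\gamma$) with $0<\gamma<1$ and $\gamma\ne1-q$. Put $\sigma=\min\{3,2+q+\gamma\}$. For small $e\in E$ and all $a,b\in[0,1]$,

$$
\Big|\int_a^b\big(R(s^*(y),e(y))-R(s^*(y),e(b))\big)dy\Big|\le C|b-a|\,\|e\|_E^\sigma. \tag{14}
$$

Moreover, $[R(s^*,e)]\le C\|e\|_E^\sigma$ and $\|\Psi(e)\|_E\le C\|e\|_E^{2+\sigma}$.

**Proof.** We have

$$
2R_c(z,c)=\varphi'(z+c)-\varphi'(z)-c\varphi''(z+c)=\partial_z\big(\varphi(z+c)-\varphi(z)-c\varphi'(z+c)\big).
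$$

By (6) at the base point $z+c$, the function $R_c(\cdot,c)$ has $L^1(\mathbb R)$ norm at most $C|c|^{1+q}$, and it is bounded by $Cc^2|z|^{q-2}$ for $|z|>2|c|$. By homogeneity, it depends continuously on $c$ in $L^1(\mathbb R)$. The last bracket above tends to zero as $|z|\to\infty$, so

$$
\int_{\mathbb R}R_c(z,c)\,dz=0,\qquad \int_{\mathbb R}R(z,c)\,dz=0. \tag{15}
$$

The function $T(x,c)=\int_0^xR(s^*(y),c)\,dy=\int R(z,c)L(x,z)\,dz$ is therefore $C^1$, and for small $c$,

$$
\begin{aligned}
|T_c(x,c)|&=\Big|\int R_c(z,c)\big(L(x,z)-L(x,0)\big)dz\Big|\\
&\le C|c|^{1+q+\gamma}+Cc^2\int_{2|c|}^\infty z^{q-2}\min\{z^\gamma,1\}\,dz\le C|c|^{\sigma-1}.
\end{aligned}
$$

It follows that $|T(x,c)|\le C|c|^\sigma$.

The derivative of $y\mapsto T(y,e(y))-T(a,e(y))$ is $R(s^*(y),e(y))+O(\|e\|_E^\sigma)$. Integration from $a$ to $b$ proves (14) and the bound for $[R(s^*,e)]$. The bound for $\Psi$ follows from (5) and (12). ∎

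The next two lemmas reverse these estimates.

**Lemma 4** Assume (A) and put $\theta=\kappa/(\kappa+2)$. Then

$$
\|w\|\le C\,\|\Gamma(\varphi''(s^*)w)\|^\theta\,\|w\|_E^{1-\theta}\qquad\text{for all }w\in E.
$$

**Proof.** Let $\|w\|_E=1$, $m=\|w\|$ and $V=\Gamma(\varphi''(s^*)w)$. There is an interval of length $m$ on which $|w|\ge m/2$. By (11), it contains a point where $|s^*|\ge c_0m$. By Hölder continuity, it contains an interval $J$ of length at least $c_0m^{1/\kappa}$ on which $s^*$ has no zero. Since $s^*$ is bounded and $q<1$, the function $\varphi''(s^*)w$ has one sign and modulus at least $c_0m$ on $J$.

Take a smooth bump $0\le\psi\le1$ supported in $J$, with $\int\psi\ge c_0|J|$ and $\|\psi''\|_{L^1}\le C/|J|$. By (4),

$$
c_0m|J|\le\Big|\int V\,(\psi''+\varphi'(s^*)\psi)\Big|\le C\|V\|/|J|.
$$

Thus $\|V\|\ge c_0m^{1+2/\kappa}$. ∎

We write $O(\varepsilon^{\sigma+})$ for a quantity that is $O(\varepsilon^{\sigma+\delta})$ for *some* $\delta>0$. We write $O(\varepsilon^{\sigma-})$ for one that is $O(\varepsilon^{\sigma-\eta})$ for *every* $\eta>0$.

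**Lemma 5** Assume (A). Let $2+q\le\sigma<3$ and $h\in E\cap C^2[0,1]$. Let $e_\varepsilon$ be an $h$-family, put $r_\varepsilon=R(s^*,e_\varepsilon)$, and suppose that

$$
[r_\varepsilon]=O(\varepsilon^{\sigma-}),\qquad \varepsilon^{-2}\|\Psi(e_\varepsilon)\|=O(\varepsilon^{\sigma+}).
$$

Let $J\subset(0,1)$ be a compact interval on which $hg_h$ has no zero.

(i) There is $\delta>0$ such that $|\int\omega r_\varepsilon|\le C\varepsilon^{\sigma+\delta}\|\omega\|_{C^2}$ for all $\omega\in C^2[0,1]$ supported in $J$.

(ii) Suppose also that $e_\varepsilon=\varepsilon h$, that $\sigma>2+q$, and that (A$_\gamma$) holds for all $0<\gamma<\sigma-2-q$. Then, for each such $\omega$,
$$
\int\omega(y)R(s^*(y),c)\,dy=O(|c|^{\sigma+})
$$
as $c\to0$ with the sign that $h$ has on $J$.

**Proof.** (i) By (5) and (12), $\|v\|_E=O(\varepsilon^{\sigma-})$. So $w=g_hv+hD_hv$ satisfies $\|w\|_E=O(\varepsilon^{\sigma-})$. By (13), $\|\Gamma(\varphi''(s^*)w)\|=O(\varepsilon^{\sigma+})$. Lemma 4 now gives $\|w\|=O(\varepsilon^{\sigma+})$.

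On $J$, put $Y=-(h/g_h)D_hv$, so that $v=Y+w/g_h$. Since $\sigma<3$, (12) shows that for some $\delta_1>0$,

$$
|\Gamma r_\varepsilon-Y|\le C\varepsilon^{\sigma+\delta_1}\quad\text{on }J. \tag{16}
$$

Equation (4), applied to $g_h$ and to $D_hv$, shows that $Y\in W^{2,1}(J)$ and

$$
|Y|+|Y''|\le C\|v\|\,|s^*|^{q-1}\quad\text{a.e. on }J. \tag{17}
$$

Thus $Y''$ has little mass near the zeros of $s^*$, whereas $r_\varepsilon$ is small away from them.

To use this, take a smooth $0\le\chi\le1$ that equals one on $\{|s^*|\le\rho\}$, vanishes on $\{|s^*|\ge3\rho\}$, and satisfies $\|\chi\|_{C^2}\le C\rho^{-2/\kappa}$. It is obtained by extending $s^*$ by constants outside $[0,1]$ and mollifying the indicator of $\{|s^*|\le2\rho\}$ at scale $c_0\rho^{1/\kappa}$. For $\psi=\omega\chi$, (4) gives

$$
\int\psi r_\varepsilon=-\int_J(\Gamma r_\varepsilon-Y)(\psi''+\varphi'(s^*)\psi)-\int_J(Y''+\varphi'(s^*)Y)\psi .
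$$

We estimate these two terms by (16), (17) and (11), and we estimate $\int\omega(1-\chi)r_\varepsilon$ by (7). The result is

$$
\Big|\int\omega r_\varepsilon\Big|\le C\|\omega\|_{C^2}\big(\varepsilon^{\sigma+\delta_1}\rho^{-2/\kappa}+\|v\|\rho^q+\varepsilon^3\rho^{q-2}\big).
$$

Take $\rho=\varepsilon^b$ with a sufficiently small fixed $b>0$. Then all three terms are $O(\varepsilon^{\sigma+})$.

(ii) Choose a smooth partition of unity $(\chi_j)$ near $J$, subordinate to intervals $J_j\subset(0,1)$ of length $2\rho$ with bounded overlap, such that $\|\chi_j^{(i)}\|\le C\rho^{-i}$ for $i\le2$. Put $\omega_j=\omega\chi_j$, and discard the $j$ with $\omega_j=0$.

By (7), the intervals that miss $\{|s^*|\le\rho\}$ contribute at most $C|c|^3\rho^{q-2}$ in total. The other intervals lie in $\{|s^*|\le C\rho^\kappa\}$. By (11), there are at most $C\rho^{\kappa-1}$ of them.

For each of these, choose $x_j\in\operatorname{supp}\omega_j$ and put $\varepsilon_j=c/h(x_j)$. This number is positive and comparable to $|c|$. By (i),

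$$
\Big|\int\omega_jR(s^*,\varepsilon_jh)\Big|\le C|c|^{\sigma+\delta}\rho^{-2}.
$$

By (14), the primitive of $R(s^*,\varepsilon_jh)-R(s^*,c)$ that vanishes at $x_j$ is bounded on $J_j$ by $C_\eta\rho|c|^{\sigma-\eta}$, for every $\eta>0$. Since $\|\omega_j'\|_{L^1}\le C$, integration by parts and summation give

$$
\Big|\int\omega R(s^*,c)\Big|\le C|c|^{\sigma+\delta}\rho^{-3}+C_\eta|c|^{\sigma-\eta}\rho^\kappa+C|c|^3\rho^{q-2}.
$$

Take $\rho=|c|^b$ with small $b>0$, and then $\eta<b\kappa$. ∎

We turn to fractional Brownian motion $B^H$, the centered Gaussian process with $B^H(0)=0$ and $\mathbb E|B^H(x)-B^H(y)|^2=|x-y|^{2H}$. Put

$$
\gamma_H=\frac{1-H}{2H},\qquad H_q=\frac1{3-2q}>\frac13 .
$$

Then $H>H_q$ if and only if $\gamma_H<1-q$. Let $\mu$ be the law of $B^H$ on $\mathcal X_0=\{s\in\mathcal X:s(0)=0\}$. We use three known results.

**(F1)** Almost surely, $B^H$ is Hölder continuous on $[0,1]$ and has a bounded, jointly continuous local time. This local time is Hölder continuous in $z$ of every order $\gamma<\min\{1,\gamma_H\}$, uniformly in $x\in[0,1]$. See [12, 13] and the account in [14, Section 2].

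**(F2)** [11, Theorem 1.1] Let $\frac13<H<1$. Let $g\in L^1(\mathbb R)$ be nonzero, with $\int g=0$ and $\int|g(z)||z|^{1/H-1}dz<\infty$. As $m\to\infty$, the processes
$$
x\mapsto m^{(H-1)/2}\int_0^{mx}g(B^H(y))\,dy
$$
converge in law in $C[0,\infty)$ to $c_gW(L(x,0))$. Here $c_g>0$, $L$ is the local time of $B^H$, and $W$ is an independent Brownian motion.

**(F3)** (A special case of Ramer's theorem [15].) Let $\mathcal H$ be the Cameron–Martin space of $\mu$, let $U\subset\mathcal X_0$ be open, and let $N:U\to\mathcal H$ be $C^1$. If $I+N$ is a $C^1$ diffeomorphism of $U$ onto an open subset of $\mathcal X_0$, then it maps $\mu$-null subsets of $U$ to $\mu$-null sets.

The space $\mathcal H$ is the image of $L^2[0,1]$ under fractional integration of order $H+\frac12$ [16]. Hence $\{g\in C^2[0,1]:g(0)=0\}$ is continuously embedded in $\mathcal H$.

From now on, fix a smooth function $0\le\omega\le1$ that is supported in $(1,2)$ and equals one on $[\frac54,\frac74]$. Put $\omega_n(y)=\omega(2^ny)$.

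**Lemma 6** The following hold almost surely.

(i) $\int\omega_n(y)\,L(dy,0)>0$ for infinitely many $n\ge1$.

(ii) Let $H>H_q$ and $\sigma=2+q+\gamma_H$. For infinitely many $n\ge1$, the function
$$
Z_n(c)=\int\omega_n(y)R(B^H(y),c)\,dy
$$
is not $o(|c|^\sigma)$ as $c\downarrow0$. The same statement holds for $c\uparrow0$.

**Proof.** Consider $B^H$ on $[0,\infty)$. The scaling $(SB^H)(y)=2^HB^H(y/2)$ preserves its law. It is mixing, because $x\mapsto 2^{-Hx}B^H(2^x)$ is a stationary Gaussian process whose covariance tends to zero.

Since $R$ is positively homogeneous, each event with index $n$ is the preimage under $S^n$ of the corresponding event with index $0$. By the ergodic theorem, it suffices to show that the events with index $0$ have positive probability. For (i), this follows from

$$
\mathbb E\int\omega(y)L(dy,0)=(2\pi)^{-1/2}\int\omega(y)y^{-H}dy>0 .
$$

For (ii), the function $R(\cdot,1)$ may decay too slowly for (F2), so we use

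$$
g(z)=R(z,2)-8R(z,1).
$$

For fixed $c$ and large $|z|$, we have $R(z,c)=-\frac1{12}\varphi'''(z)c^3+O(|z|^{q-3})$. Hence $g(z)=O(|z|^{q-3})$. Since $1/H-1<2-2q$, the moment condition in (F2) holds. Also $\int g=0$ by (15), and $g$ is continuous with $g(0)=\frac12\lambda(1-q)(2^{1+q}-8)\ne0$.

For $c=m^{-H}$, homogeneity gives

$$
c^{-\sigma}\big(Z_0(2c)-8Z_0(c)\big)=m^{(H+1)/2}\int\omega(y)\,g(m^HB^H(y))\,dy .
$$

By self-similarity, integration by parts and (F2), this converges in law to $-c_g\int\omega'(y)W(L(y,0))\,dy$. Given $L$, the limit is Gaussian with variance $c_g^2\int\omega^2L(dy,0)$, which is positive with positive probability. So $c^{-\sigma}Z_0(c)$ cannot tend to zero almost surely.

The case $c\uparrow0$ follows from $R(-z,-c)=-R(z,c)$ and the symmetry of $B^H$. ∎

We now transfer these properties from the forcing to all solutions at once. Define $F:\mathcal X_0\to\mathcal X_0$ by $F(s)=s-K\varphi(s)$. For $f\in\mathcal X_0$, the zeros of (2) are the solutions of $F(s)=f$. They exist, for instance, for all small $f$, by the inverse function theorem.

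**Lemma 7** The set $\Sigma$ of those $f\in\mathcal X_0$ that have a nonregular solution is meager and $\mu$-null. If $\mathcal N\subset\mathcal X_0$ is $\mu$-null, then so is $F(\mathcal N)$. If $\mathcal N$ is meager, then so is $F(\mathcal N)$.

**Proof.** The nonregular points form a closed set. Since $I-F$ is compact, $F$ maps bounded closed sets to closed sets. Thus $\Sigma$ is a countable union of closed sets.

Fix $f_0\in\mathcal X_0$ and let $\iota(x)=x$. Then $F(s)=f_0+\xi\iota$ if and only if $w=s-f_0$ solves

$$
w''=-\varphi(f_0+w),\qquad w(0)=0,\quad w(1)=\xi .
$$

Let $w_a$ solve this differential equation with $w_a(0)=0$ and $w_a'(0)=a$. The map $a\mapsto w_a(1)$ is $C^1$ on its open domain. By the variational equation and the Fredholm alternative, its derivative vanishes exactly when $f_0+w_a$ is nonregular. Sard's theorem shows that $\{\xi:f_0+\xi\iota\in\Sigma\}$ is Lebesgue null.

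Hence $\Sigma$ has empty interior and is meager. By Fubini's theorem, $\mu(\Sigma-\xi\iota)=0$ for some $\xi$. Since $\iota\in\mathcal H$, the Cameron–Martin theorem gives $\mu(\Sigma)=0$.

The regular points are covered by countably many open sets on which $F$ is a diffeomorphism onto an open set. On each of them, $F$ preserves meager sets. It also preserves null sets by (F3), because $s\mapsto K\varphi(s)$ is a $C^1$ map into $\{g\in C^2:g(0)=0\}$. ∎

**Theorem 1** Let $\lambda\ne0$, $0<q<1$ and $0<H<1$. For $\mu$-almost every $f$, every zero $s^*$ of (2) is regular and has the following properties.

(a) $p_{\mathcal X}=4+q$.

(b) $p_E=\min\{5,\ 4+q+\gamma_H\}$, which is the value in (3). If $H<H_q$, then $\|\Psi(e)\|_E\le C\|e\|_E^5$ for small $e\in E$.

(c) If $H>H_q$, then for all $h$ in an open dense subset of $E\cap C^2[0,1]$ (with the $C^2$ norm),
$$
\liminf_{\varepsilon\downarrow0}\frac{\log\|\Psi(\varepsilon h)\|}{\log\varepsilon}=4+q+\gamma_H .
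$$

(d) Every sequence generated by (1) that converges to $s^*$ in $\mathcal X$ has R-order at least $p_E$.

**Proof.** Apply Lemma 7 to the null set of paths for which (F1) or Lemma 6 fails. For almost every $f$, every solution $s^*$ then satisfies (A$_\gamma$) for all $0<\gamma<\min\{1,\gamma_H\}$. It also satisfies the conclusions of Lemma 6 with $s^*$ in place of $B^H$. The rest of the proof is deterministic.

*Step 1: lower bounds for the orders.* By (5) and (12), $p_{\mathcal X}\ge4+q$. If $H<H_q$, we use Lemma 3 with $1-q<\gamma<\min\{1,\gamma_H\}$ and obtain the fifth-order estimate. If $H\ge H_q$, we let $\gamma\uparrow\gamma_H$ in Lemma 3 and obtain $p_E\ge4+q+\gamma_H$.

*Step 2: the directions.* By regularity, there is a solution $\Lambda$ of $\Lambda''+\varphi'(s^*)\Lambda=0$ with $\Lambda(0)=1$ and $\Lambda(1)=0$. Integration by parts in (4) gives

$$
(\Gamma g)'(0)=\int_0^1\Lambda g. \tag{18}
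$$

So $g_h'(0)=\int\Lambda\varphi''(s^*)h^2$ is a nonzero continuous quadratic form in $h$. Consequently,

$$
\mathcal G=\{h\in E\cap C^2[0,1]:h'(0)\,g_h'(0)\ne0\}
$$

is open and dense. If $h\in\mathcal G$, then $hg_h$ has no zero on $[2^{-n},2^{1-n}]$ for all large $n$.

*Step 3: proof of (c).* Let $H>H_q$, $\sigma=2+q+\gamma_H<3$ and $h\in\mathcal G$. By Step 1, the lower limit in (c) is at least $\sigma+2$. Suppose that it is larger. Then $\varepsilon^{-2}\|\Psi(\varepsilon h)\|=O(\varepsilon^{\sigma+})$, while Lemma 3 gives $[R(s^*,\varepsilon h)]=O(\varepsilon^{\sigma-})$.

By Lemma 5(ii), for every large $n$ we have $Z_n(c)=O(|c|^{\sigma+})$ as $c\to0$ with the sign of $h'(0)$. This contradicts Lemma 6(ii). So (c) holds, and with it (b) for $H>H_q$.

*Step 4: $p_E\le5$.* Choose $x_1\in(0,1)$ with $s^*(x_1)\Lambda(x_1)\ne0$. Let $h(y)=\omega((y-x_1)/\rho)$, with $\rho$ so small that $\operatorname{supp}h$ lies in $(0,1)$ and contains no zero of $s^*$. For $e=\varepsilon h$, Taylor's formula, (8) and Lemma 2 give

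$$
v=\varepsilon^3v_3+o(\varepsilon^3),\qquad v_3=\Gamma\big(-\tfrac1{12}\varphi'''(s^*)h^3+\tfrac14\varphi''(s^*)g_hh\big).
$$

By (13),

$$
\varepsilon^{-5}\Psi(\varepsilon h)\to\tfrac12\Gamma\big(\varphi''(s^*)(g_hv_3+hD_hv_3)\big). \tag{19}
$$

As $\rho\to0$, we have $\|g_h\|=O(\rho)$. By (18), both $g_h'(0)/\rho$ and $v_3'(0)/\rho$ have nonzero limits. Fix a small $\rho$. On some interval $(0,x_2)$ we then have $h=0$ and $g_hv_3\ne0$. Since $\Gamma$ is injective, the limit in (19) is nonzero. This completes (b).

*Step 5: proof of (a).* Suppose that $p_{\mathcal X}>4+q$. Choose $h\in\mathcal G$ with $h'(0)>0$, and choose a large $n$ as in Lemma 6(i). Both $\varepsilon h$ and

$$
e_\varepsilon=\varepsilon h\,\big(1-\omega(s^*/\varepsilon)\big)
$$

are $h$-families. By (12), Lemma 5(i) applies to both with $\sigma=2+q$. Therefore

$$
\int\omega_n\big(R(s^*,e_\varepsilon)-R(s^*,\varepsilon h)\big)=o(\varepsilon^{2+q}). \tag{20}
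$$

The two families differ only where $s^*>0$. For $z>0$, the function $c\mapsto R(z,c)/\lambda$ is strictly decreasing on $[0,\infty)$, because $\varphi'/\lambda$ is strictly concave on $(0,\infty)$. So the integrand in (20) has one sign. Where $s^*/\varepsilon\in[\frac54,\frac74]$, we have $e_\varepsilon=0$, and the integrand has modulus at least $c_0\varepsilon^{1+q}\omega_n$. Thus

$$
\int\omega_n\mathbf 1_{\{5\varepsilon/4\le s^*\le7\varepsilon/4\}}=o(\varepsilon).
$$

By continuity of $L$, the left side is asymptotic to $\frac\varepsilon2\int\omega_nL(dy,0)$. This contradicts the choice of $n$.

*Step 6: proof of (d).* By (10), the errors $e_k=s_k-s^*$ tend to zero in $E$. For each $p\in(1,p_E)$, we then have $\|e_{k+1}\|_E\le\|e_k\|_E^p$ for all large $k$. Since $\|e_k\|\le\|e_k\|_E$, the claim follows. ∎

On the same space $\mathcal X_0$, Baire category gives the smallest order that (10) allows.

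**Theorem 2** Let $\lambda\ne0$ and $0<q<1$. For all $f$ in a residual subset of $\mathcal X_0$, every zero of (2) is regular and satisfies

$$
p_{\mathcal X}=p_E=(1+q)^2 .
$$

The same equalities hold for $f=0$ and $s^*=0$, provided that $\big(\frac{1-q}2\big)^q\ne(1+q)q^q$.

**Proof.** By (10), both orders are at least $(1+q)^2$. Let $\mathcal U\subset\mathcal X_0$ be the open set of regular points. Regard each $s\in\mathcal U$ as a solution for the forcing $F(s)$, with corresponding maps $\Gamma_s$ and $\Psi_s$.

Let $s\in\mathcal U$ vanish on some interval $[0,\rho]$. Such points are dense in $\mathcal U$. Take a nonzero smooth $h$ supported in $(0,\rho)$, and put

$$
V=\Gamma_s\varphi(h),\qquad \eta=\varepsilon^{1+q},\qquad b=\tfrac{1-q}2,\qquad s_\varepsilon=s+\theta\eta V,
$$

where $\theta\ge0$ is fixed. We apply Lemma 1 at $s_\varepsilon$ with $e=\varepsilon h$. Since $\Gamma_{s_\varepsilon}\to\Gamma_s$ and $s_\varepsilon=o(\varepsilon)$ on $\operatorname{supp}h$, (8) gives

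$$
\tau=\eta(-qV+o(1)),\qquad v=\eta(bV+o(1)).
$$

Also $\alpha^2=O(\varepsilon^{2q})=o(\eta^q)$, because $q<1$. So (9) gives

$$
\Psi_{s_\varepsilon}(\varepsilon h)=\Gamma_{s_\varepsilon}\big(\varphi(s_\varepsilon+v)-\varphi(s_\varepsilon)-\varphi'(s_\varepsilon+\tau)v\big)+o(\eta^{1+q}).
$$

The argument of $\Gamma_{s_\varepsilon}$, divided by $\eta^{1+q}$, is uniformly bounded. It tends pointwise to zero where $s\ne0$, and to $d_\theta\varphi(V)$ where $s=0$, with

$$
d_\theta=(\theta+b)^{1+q}-\theta^{1+q}-(1+q)|\theta-q|^qb .
$$

By dominated convergence,

$$
\varepsilon^{-(1+q)^2}\Psi_{s_\varepsilon}(\varepsilon h)\to d_\theta\,\Gamma_s\big(\mathbf 1_{\{s=0\}}\varphi(V)\big). \tag{21}
$$

On $(0,\rho)$ we have $-V''=\varphi(h)$, so $V$ does not vanish identically there. The limit in (21) is therefore nonzero whenever $d_\theta\ne0$. Taking $s=0$ and $\theta=0$ proves the last assertion of the theorem.

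Let $\mathcal O_n$ consist of those $s\in\mathcal U$ for which there is $e\in E$ such that $\Psi_s(e)$ is defined and

$$
0<\|e\|_E<1/n,\qquad \|\Psi_s(e)\|>\|e\|_E^{(1+q)^2+1/n}.
$$

This set is open. Since $d_q>0$, (21) with $\theta=q$ shows that $s_\varepsilon\in\mathcal O_n$ for small $\varepsilon$. Hence $\mathcal O_n$ is dense in $\mathcal U$.

On $\bigcap_n\mathcal O_n$, both orders are at most $(1+q)^2$. By Lemma 7, the set $\Sigma\cup F(\mathcal U\setminus\bigcap_n\mathcal O_n)$ is meager. Its complement is the required residual set. ∎

## 3. Numerical examples

The values in this section are exact evaluations of Theorems 1 and 2.

**Example 1** [4, Example 4] Let $\lambda=3$, $q=\frac14$, $f=0$ and $s^*=0$. After taking fourth powers, the condition in Theorem 2 reads $\frac38\ne\frac{625}{1024}$. So the scheme (1) has order exactly $25/16$ on this example, in both norms.

**Example 2** Keep $\lambda=3$ and $q=\frac14$, and vary the forcing. The threshold is $H_q=\frac25$. Table 1 gives the orders at every solution. The rows with random forcing hold almost surely.

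**Table 1.** Comparison of orders for Example 2

| Forcing $f$ | $p_{\mathcal X}$ | $p_E$ | Order of the bound in [4] |
|---|---|---|---|
| Baire-generic in $\mathcal X_0$ | 25/16 | 25/16 | 5/4 |
| $B^H$, $H=4/5$ | 17/4 | 35/8 | 5/4 |
| $B^H$, $H=2/3$ | 17/4 | 9/2 | 5/4 |
| Brownian motion | 17/4 | 19/4 | 5/4 |
| $B^H$, $H\le2/5$ | 17/4 | 5 | 5/4 |

**Example 3** Let $f$ be a Brownian path and $0<q<1$. Almost surely, $p_E=\min\{5,\frac92+q\}$ at every solution. Thus $p_E=5$ exactly when the power $1+q$ in (2) is at least $\frac32$.

## 4. Conclusions

On the equation (2), the Hölder exponent of the derivative does not determine the order of the scheme (1). The order also depends on how the values of the solution are distributed near zero. For fractional Brownian forcing it is given almost surely by (3), with a transition to $p_E=5$ at $H=1/(3-2q)$. For Baire-generic forcing in $\mathcal X_0$ it is $(1+q)^2$.

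These exact values concern one-step error bounds. For the R-order of a whole sequence of iterates we have proved the lower bound $p_E$, and we do not claim that it is attained.
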